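# Capacity of independent perceptrons with stochastic binary synapses on nonlinearly separable random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Senn and Fusi proved a convergence theorem for a perceptron with stochastic binary synapses and linearly separable patterns. They also observed, without a theory, that a vote among independent copies of this perceptron can classify patterns which are not linearly separable. We prove that this happens for random patterns, and we determine the capacity up to logarithmic factors. Take two classes of $p$ patterns on $N$ inputs, with on average $k\le N/2$ active inputs, where $p/N$ and $k$ exceed fixed powers of $\ln p$. Each class has $M$ output units. All units start with depressed synapses, see the same sequence of patterns, and never communicate. For explicit parameters in which depression dominates potentiation, with high probability no unit responds to the wrong class at any time during a prescribed training period. If $p\le MN/\sqrt k$, up to a power of $\ln p$, the vote classifies every pattern correctly after all but a vanishing fraction of the training cycles. For these parameters the bound is sharp up to a power of $\ln p$. For the sparsest codes covered, the rule comes within a polylogarithmic factor of the information-theoretic limit of the whole network.

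## I. INTRODUCTION

A threshold unit with $N$ synapses classifies at most about $2N$ random patterns [1]. To store more, several units have to share the work. The usual ways of arranging this need a coordinator. Baum's construction assigns patterns to hidden units [2], boosting reweights the patterns according to the errors of earlier units [3], and the heuristic for binary committee machines in [4] sends the error of the network back to selected units.

Senn and Fusi [5] suggested that synaptic noise might make the coordinator unnecessary. Their synapses have two states and switch with a small probability, as in [6], but only when the response of the neuron is wrong or marginal. Their theorem concerns one unit and linearly separable classes. In simulations they also trained groups of independent units on deformed letters, following Amit and Mascaro [7], and let the most active group decide. The performance was good, and most failures were abstentions. They attributed this to two effects: the noise leads different units to different hyperplanes, and dominant depression silences unreliable responses. They noted that they had no theory for this case. Groups of stochastic units were later simulated with spike-driven synapses as well [8].

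It is not evident that the proposal can work on a large scale. Every unit is asked to learn the entire task, which it cannot do, so learning never stops and the synapses are continually overwritten. No unit knows which patterns the others have missed. The units could all settle on the same easy patterns, or depression could silence them altogether.

We show that neither happens for random patterns, under the assumptions and parameters of Sec. III A. Each unit rejects the whole of the other class. It responds to about $N/\sqrt k$ patterns of its own class, up to logarithmic factors, where $k$ is the mean number of active inputs. Every pattern has a comparable chance of being among them. The capacities of the units therefore add up. The result covers $p=N^a$ for every fixed $a>1$, where any single threshold unit performs at chance level. The learning rule and the readout are those of [5].

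Work on efficient learning with binary synapses has mostly addressed one unit and $p=O(N)$, either by simulating synapses with hidden states [9] or by analyzing centralized algorithms [10]. The closest rigorous result for many units that we know is due to Daniely [11]. He showed that one gradient step lets $M$ hidden units memorize of the order of $MN/\ln^4N$ Gaussian patterns. That result uses real weights, an orthogonal initialization which makes the units different from the start, and an activation function such as the absolute value. Here the synapses hold one bit, the units are threshold units, learning is on-line, and all differences between the units are produced by the rule.

Section II defines the model. Section III states the theorem and outlines its proof, and Sec. IV discusses the mechanism and the limitations. Appendix A gives two counting bounds for comparison. Appendix B contains the full proof.

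## II. MODEL

### A. Network model

There are two classes of $p$ patterns $\xi\in\{0,1\}^N$ each. All components are independent and equal to 1 with probability $f\le 1/2$. We put $k=fN$.

Each class has a group of $M$ output units. A unit has excitatory synapses $J_i\in\{0,1\}$ and global inhibition of strength $1/2$. With $w_i=2J_i-1$, its current is

$$h(\xi)=\sum_{i=1}^N w_i\xi_i . \tag{1}$$

The unit *responds* to $\xi$ if $h(\xi)>\delta$. A pattern is assigned to the group with more responding units, and it is *unclassified* in case of a tie. For a given unit, the patterns of its own class are called *positive* and the others *negative*.

### B. Local stochastic learning rule

When $\xi$ is presented, each synapse with $\xi_i=1$ is updated by

$$\begin{aligned}
J_i&\to1\ \text{ with probability } q^+, &&\text{if $\xi$ is positive and } h(\xi)\le2\delta,\\
J_i&\to0\ \text{ with probability } q^-, &&\text{if $\xi$ is negative and } h(\xi)\ge0 .
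\end{aligned} \tag{2}$$

The random choices are independent across synapses, units and presentations. This is rule (2) of [5] with $g_I=1/2$ and $\theta_o=\delta_o=\delta/(2N)$.

### C. On-line learning scenario

All synapses start at $J_i=0$. Training consists of $T$ cycles, each of which presents every pattern once. The order within each cycle is arbitrary, fixed independently of the patterns, and common to all units. Given a number $L\ge\ln p$, we set

$$q^-=q=\frac1{L\sqrt k},\qquad \delta=kq,\qquad \gamma=\frac q{64},\qquad q^+=\frac{\gamma}{fp},\qquad T=\Big\lceil \frac L\gamma\Big\rceil . \tag{3}$$

A synapse is selected for potentiation about $\gamma$ times per cycle, and about $L$ times during training. One may take $L=\ln p$. Larger values cover longer training.

## III. RESULTS

### A. The capacities of independent units add up

**Theorem.** *There are absolute constants $c_0$ and $C$ such that the following holds for all large $N$. Assume*

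$$L\ge\ln p,\qquad L^{c_0}\le k\le N/2,\qquad p\ge NL^5,\qquad M\le p,$$

*and train the network as in Sec. II. With probability at least $1-1/p$ over the patterns and the synaptic transitions:*

*(i) At no time during training does any unit respond to a pattern of the other class.*

*(ii) If $M\ge L^{22}\,p\sqrt k/N$, then all $2p$ patterns are correctly classified at the end of all but at most $CT/L$ cycles. At each of these times, a copy of any pattern whose components are independently redrawn with probability $L^{-4}$ is correctly classified with probability at least $1-p^{-2}$.*

*(iii) At every time during training, each unit responds to at most $CL^3N/\sqrt k$ patterns. In particular, if $M\le p\sqrt k/(2CL^3N)$, at least half of the patterns are unclassified at every such time.*

The proof is in Appendix B. For $L=\ln p$, parts (ii) and (iii) locate the capacity of the rule, with parameters (3), at

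$$p=\frac{MN}{\sqrt k}\,(\ln p)^{\pm O(1)} . \tag{4}$$

For dense patterns, $f=1/2$, this is $M\sqrt N$ up to logarithms. For $k=(\ln p)^{c_0}$, the network needs only $p(\ln p)^{O(1)}$ synapses in total. No method of setting the binary synapses can succeed with fewer than $(2-o(1))p$ of them (Appendix A). For such sparse codes, giving up all communication between the units thus costs at most a polylogarithmic factor.

### B. Outline of the proof

The argument of [5] follows the mean weights toward a separating vector. Here there is no such vector, and the classification is carried by the fluctuations around the mean.

#### 1. Silence on the wrong class

A negative pattern triggers depression once its current reaches 0. One such step lowers its current by more than a whole cycle of potentiation can raise it. The current therefore never reaches the threshold $\delta$.

#### 2. Counting the possible histories

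The conditions on $h$ in (2) couple the synapses. They become independent if we prescribe when depression occurs and which potentiations are blocked. A unit makes only about $n\approx NL^2/\sqrt k$ depression steps, far fewer than it has synapses, so we can take a union bound over all such schedules. This is the idea of sample compression [12], and it gives (iii).

#### 3. Depression is spread over many patterns

A pattern which has triggered depression repeatedly has a low expected current and is unlikely to trigger it again. We deduce that any $v$ patterns together cause at most about $\sqrt{vn}$ steps.

#### 4. The unit does not fall silent

If too few synapses are potentiated, only patterns with an unusually large fluctuation of the current can trigger depression. To count them, we compare the synapses with a reference process which is independent of the negative patterns. Such patterns turn out to be too few to balance potentiation. Most of the time the unit therefore stays close enough to threshold.

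#### 5. Every positive pattern gets its share

The state of the unit is close in Hamming distance to a uniformly random state. Moreover, a given positive pattern usually has no influence on a given unit. Its probability of evoking a response is then bounded below by a Gaussian tail. Independence of the units yields (ii).

## IV. DISCUSSION

### A. What a unit learns

Both effects named in [5] appear in the proof. Dominant depression makes every response to a training pattern reliable. The stochastic transitions distribute these responses over the class. The proof also identifies a third requirement: the balance between potentiation and depression must hold the unit just below the level at which it would make errors. The rule achieves this without a separate homeostatic mechanism.

In this regime the positive patterns serve mainly as an unspecific source of potentiation, and the synapses record what must be rejected. The trained group resembles the detectors of negative selection algorithms [13], and the membership filters built from several solutions of a random satisfiability problem [14]. In those constructions the diversity of the solutions has to be supplied by the algorithm that generates them. Here it follows from rule (2).

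### B. Limitations

The theorem is asymptotic. Our proof works with $c_0=2000$, and we have not optimized the exponents. It makes no quantitative prediction for the simulations of [5], which used correlated patterns, many classes and $q^+=q^-$.

The conclusion of (ii) holds at most stopping times within the training period. A network stopped after a uniformly random cycle is thus correct on all patterns with probability $1-O(1/L)$. We do not prove this for every prescribed cycle or for unlimited training. The upper bound (iii) refers to the parameters (3). Correlated patterns remain open.

## APPENDIX A: TWO COUNTING BOUNDS

Half-spaces in $\mathbb R^N$ have VC dimension $N+1$, and the two classes are samples from the same distribution. By uniform convergence [15], with probability tending to 1, every threshold unit with real weights responds to fractions of the two classes that differ by $o(1)$ when $p/N\to\infty$. Its accuracy is $1/2+o(1)$. This applies in particular to the unit whose weights are the average over a group.

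Given the $2p$ patterns in random order, their labels are uniform among $\binom{2p}{p}$ assignments. Each state of the $2MN$ synapses is correct for at most one assignment. The probability that a correct state exists is therefore at most

$$2^{2MN}\Big/\binom{2p}p\le(2p+1)\,4^{MN-p}.$$

## APPENDIX B: PROOF OF THE THEOREM

### 1. Conventions and standard inequalities

Take $c_0=2000$. The letters $c,C$ denote positive absolute constants, and $N$, hence $L$, is large. An event is *negligible* if its probability is at most $e^{-cL^2}$. A union of $p^{O(1)}$ negligible events is negligible.

Until step 10 we consider one unit. Time $t$ counts presentations, so $t\le2pT\le p^2$, and $w(t)$ is the state after presentation $t$. Write

$$x^\mu_i=\xi^\mu_i-f,\qquad S=\sum_iw_i,\qquad U_\mu=x^\mu\!\cdot w,\qquad h_\mu=h(\xi^\mu)=fS+U_\mu .$$

Set

$$n=\lceil12NL/\delta\rceil,\qquad H=8nL,\qquad \eta=L^{-160},\qquad R=NL^{-4},\qquad\sigma^2=k(1-f).$$

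Then $\sqrt k=L\delta$, $12L\le fqn\le13L$, $n\ge fn\ge\sqrt k$ and $H\le\eta N$.

Let $\pi$ be the uniform measure on states, and let $\mathcal A^r$ be the set of states within Hamming distance $r$ of $\mathcal A$. We use the inequalities of Hoeffding and Bernstein, the latter also for maxima of partial sums, and the following facts.

* **(F1)** A sum of independent Bernoulli variables with mean at most $y/6$ is at least $y$ with probability at most $2^{-y}$.
* **(F2)** $\pi(\mathcal A)\,[1-\pi(\mathcal A^r)]\le e^{-r^2/N}$, by the bounded differences inequality [15].
* **(F3)** If a probability measure $\psi$ satisfies $\psi(\mathcal A)\le\pi(\mathcal A^r)+\beta$ for all $\mathcal A$, then $\psi$ and $\pi$ have a coupling in which the distance exceeds $r$ with probability at most $\beta$ [16].
* **(F4)** Let $X$ be a sum of independent centered variables bounded by 1, with variance $s^2\to\infty$. For $0\le z=o(s^{1/3})$, $\Pr(X>zs)$ is asymptotic to the standard Gaussian tail at $z$ [17].

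If $w,w'$ differ in at most $R$ places and $x$ is an independent centered random pattern, then $x\cdot(w-w')$ has variance at most $4kL^{-4}$. Bernstein's inequality gives

$$\Pr\big(|x\cdot(w-w')|>\delta\big)\le e^{-L^2/9}. \tag{B1}$$

### 2. Silence on the negative patterns

At every presentation of a positive pattern, toss a *selection coin* of bias $q^+$ for each synapse. A successful coin at a synapse with $\xi_i=1$ is a *hit*. The hit is *cancelled* if $h>2\delta$ at that presentation. Otherwise it sets $J_i=1$. Hits, whether cancelled or not, depend only on the positive patterns and the selection coins.

A *step* is a presentation of a negative pattern with $h\ge0$. Give each synapse a stack of independent coins of bias $q$, as in the resampling tables of [18]. At a step, each synapse with $\xi_i=1$ draws its next coin and is set to 0 on success. This construction realizes rule (2).

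Outside a negligible event, Chernoff bounds give the following.

**(a)** Every pattern has $k\pm L\sqrt k$ active components. Within each class, every input is active in $fp\pm L\sqrt{fp}$ patterns.

**(b)** Each synapse receives at most $L^2$ hits in total. Each cycle contains at most $2\gamma N$ hits.

**(c)** In each cycle, at most $\delta/8$ hits fall on the active components of any one pattern.

**(d)** Each step switches off between $\delta/4$ and $2\delta$ synapses.

**(e)** In each cycle starting with $S\le0$, at least $\gamma N/4$ of the synapses which were off at its start are hit.

For (b), (c) and (e), condition on patterns satisfying (a). A synapse then receives on average $\gamma(1\pm k^{-1/2})$ hits per cycle. For (d), $h\ge0$ means that at least half of the active synapses are on, and the coins drawn are independent of the past.

By (c), a current rises by at most $\delta/4$ during a cycle. Suppose that a negative pattern $\nu$ has $h_\nu\le\delta/4$ at the start of a cycle, as it does initially. If it triggers a step, its current drops by at least $\delta/2$. If it does not, its current is negative when it is presented. In both cases $h_\nu\le\delta/4$ at the end of the cycle. Hence, at all times,

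$$h_\nu\le\delta/2\qquad\text{for every negative }\nu. \tag{B2}$$

By (a), the average of $h_\nu$ over the negative patterns is at least $fS-L\sqrt{kN/p}\ge fS-\delta/2$. Thus

$$fS\le\delta\qquad\text{at all times}. \tag{B3}$$

There are at most $3NL$ hits, and all synapses start at 0. By (d), there are at most $n$ steps.

### 3. Schedules and the number of responses

A *schedule* consists of at most $n$ presentation times of negative patterns and at most $n$ pairs $(t,i)$. Its *forced process* uses the same patterns and coins as the unit but ignores the currents. It makes steps exactly at the listed times and cancels hits exactly at the listed pairs. As long as at most $n$ hits have been cancelled, the unit coincides with the forced process of its own history.

There are at most $p^{7n}\le e^{7nL}$ ways to choose a schedule, a subset of its steps, a time and an integer $v\le n$. Consequently:

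**(U)** If to each such choice we attach an event of probability $O(e^{-H})$, their union is negligible.

In each positive pattern $\xi^\mu$, redraw independently those components whose selection coin succeeds at some presentation of $\mu$. Call the result $\tilde\xi^\mu$. These patterns are independent, have the original distribution, and are independent of the hits. The number of components changed in $\xi^\mu$ is binomial with mean at most $2kq^+T\le1$. Outside a negligible event it is at most $L^2<\delta/2$ for every $\mu$.

Fix a schedule and a time, and condition on the forced state $w$. It is independent of the $\tilde\xi^\mu$ and of the at least $p/2$ negative patterns absent from the schedule. Let $\rho$ be the probability that a fresh pattern has current above $\delta/2$.

* If $\rho p\ge2H$, then (B2) holds for $w$ with probability at most $e^{-\rho p/2}\le e^{-H}$.
* If $\rho p<2H$, then by (F1) more than $12H$ of the $\tilde\xi^\mu$ have current above $\delta/2$ with probability at most $e^{-H}$.

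By (U) and (B2), as long as at most $n$ hits have been cancelled,

$$\#\{\mu\text{ positive}:h_\mu>\delta\}\le12H . \tag{B4}$$

We now remove the proviso. By (c), a positive pattern with $h>2\delta$ at its presentation had $h>\delta$ at the start of that cycle. Up to the end of the first cycle in which the number of cancellations exceeds $n$, there are thus at most $12HT$ blocked presentations. Blocking is decided before the selection coins are tossed. The number of hits in the first $12HT$ blocked presentations is therefore dominated by a binomial variable with mean at most

$$24HTkq^+\le CnL^2N/p\le n/6 .$$

By (F1), outside a negligible event there are at most $n$ cancellations altogether. The whole history is then a schedule, and (B4) holds throughout training.

### 4. Sums along a schedule

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent, with $\mathbb Ee^{|Z_i|/A}\le2$ and $\sum_i\mathbb E|Z_i|\le\varepsilon^4AN$. If $H\le\varepsilon^2N$, then*

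$$\Pr\Big(\sum_i(Z_i-\mathbb EZ_i)>C\varepsilon A\sqrt{NH}\Big)\le e^{-H}.$$

*For $\varepsilon=1$, the second hypothesis follows from the first.*

*Proof.* For $0<\lambda\le1/(4A)$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[Z_i^2e^{\lambda|Z_i|}\big]\le(\mathbb E|Z_i|)^{1/2}\big(\mathbb E[|Z_i|^3e^{2\lambda|Z_i|}]\big)^{1/2}\le CA^{3/2}(\mathbb E|Z_i|)^{1/2}.$$

Use $e^y\le1+y+y^2e^{|y|}$ and sum over $i$. The logarithmic moment generating function of the centered sum is at most $C\lambda^2\varepsilon^2A^2N$. Markov's inequality with $\lambda=\sqrt{H/N}/(4\varepsilon A)$ proves the bound. The last claim is Jensen's inequality. ∎

In steps 4–7, probabilities for forced processes are conditional on the positive patterns and the selection coins, which are assumed to satisfy (b). The hits are then fixed. For a fixed schedule, the synapses, together with their components of the negative patterns, are independent.

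Let $\nu(\tau)$ be the pattern presented at time $\tau$. Let $W$ be a set of at most $v$ steps with distinct patterns, where $1/f\le v\le n$. We shall consider

$$Z_i=\sum_{\tau\in W}x_i^{\nu(\tau)}\,r_i(\tau-1), \tag{B5}$$

where $r_i$ depends only on the randomness at synapse $i$, satisfies $|r_i|\le2$, and has at most $4L^2$ jumps.

Splitting the sum at the jumps bounds $|Z_i|$ by $CL^2$ times the largest absolute partial sum of the $x_i^{\nu(\tau)}$. Since $fv\ge1$, the maximal Bernstein inequality gives $\mathbb Ee^{|Z_i|/A}\le2$ with $A=CL^2\sqrt{fv}$. Whenever the other hypotheses of Lemma 1 hold, we obtain with probability at least $1-e^{-H}$

$$\sum_i(Z_i-\mathbb EZ_i)\le C\varepsilon L^2\sqrt{kvH}\le\varepsilon L^4\delta\sqrt{vn}. \tag{B6}$$

By (U), this holds simultaneously for all such schedules, $W$ and $v$. It may therefore be applied to the actual history. Expectations always refer to the forced process of a fixed schedule.

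### 5. Depression is spread over many patterns

Call a schedule *diffuse* if, for every integer $v\in[1/f,n]$, any $v$ negative patterns together trigger at most $L^6\sqrt{vn}$ steps.

**Lemma 2.** *Outside a negligible event, the actual schedule is diffuse.*

*Proof.* Divide training into at most $66L$ windows of at most $1/q$ cycles each. By (b), at most $N/32$ synapses are hit in a window.

Fix a schedule. Suppose that $\nu$ triggers $m\ge1$ steps in a window, the last at time $\tau$. Note that $m\le1/q$. Put

$$g_i(z)=\mathbb E[J_i(\tau-1)\mid\xi_i^\nu=z].$$

Given the patterns, a synapse is on with probability $(1-q)^j$, where $j$ is the number of its draws since its last uncancelled hit. If there was no such hit, it is off. Hence $g_i(1)\le g_i(0)$, and

$$\mathbb EU_\nu(\tau-1)=2f(1-f)\sum_i[g_i(1)-g_i(0)]\le0 . \tag{B7}$$

This inequality holds in the same way at every step.

If synapse $i$ is not hit in the window, then $g_i(1)\le(1-q)^{m-1}g_i(0)$. If moreover $\mathbb ES(\tau-1)\ge-N/2$, then $\sum_ig_i(0)\ge N/4$, and so

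$$\mathbb EU_\nu(\tau-1)\le-f\,\frac{q(m-1)}2\Big(\frac N4-\frac N{32}\Big)\le-\frac{\delta(m-1)}{10}. \tag{B8}$$

By Hoeffding's inequality and (U), we may assume $|S-\mathbb ES|\le N/4$ for all schedules and times.

Now take the actual schedule. At time $\tau-1$ we have $h_\nu\ge0$, that is, $U_\nu\ge-fS$. If $\mathbb ES\ge-N/2$, we use (B8) and $U_\nu\ge-\delta$, which follows from (B3). Otherwise $S<-N/4$, so that $U_\nu\ge k/4\ge\delta m/4$, and we use (B7). In both cases

$$U_\nu-\mathbb EU_\nu\ge\delta m/10-2\delta .$$

Given $v$ patterns, let $W$ contain the last step in the window of each one that has such a step. Apply (B6) with $r_i=w_i$, which has at most $2L^2$ jumps, and $\varepsilon=1$. These patterns trigger at most $20v+10L^4\sqrt{vn}$ steps in the window. Summing over the windows proves the lemma. ∎

### 6. A reference process independent of the negative patterns

Fix a diffuse schedule. Summing over its steps $\tau$, define

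$$\Lambda_i(t)=q\sum_{\tau\le t}\xi_i^{\nu(\tau)},\qquad\Lambda(t)=\mathbb E\Lambda_i(t)=fq\,\#\{\tau\le t\}\le13L .$$

Let $D_i$ be the set of numbers $qj$ for which coin $j$ in stack $i$ succeeds. For a synapse without cancellations,

$$J_i(t)=1\iff\text{it has a last hit }u\le t\text{, and }D_i\cap(\Lambda_i(u),\Lambda_i(t)]=\emptyset. \tag{B9}$$

The *skeleton* of the schedule is the list of times of every $\lceil\eta/(fq)\rceil$-th step. It contains at most $13L/\eta$ times, so there are at most $e^{L^3/\eta}$ possible skeletons. Let $\bar\Lambda(t)$ be the value of $\Lambda$ at the last skeleton time not after $t$, or 0 if there is none. This function depends only on the skeleton, and $0\le\Lambda-\bar\Lambda\le2\eta$.

Define the *reference process* $J^\circ$ by (B9), counting all hits and replacing $\Lambda_i$ with $\bar\Lambda$. Put $w^\circ=2J^\circ-1$. For a fixed skeleton this process is independent of the negative patterns. Each component jumps at most twice per hit.

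**Lemma 3.** *Outside a negligible event, the unit and the reference process of its actual skeleton satisfy:*

1. *They differ in at most $L^3\eta N/2$ synapses at every time.*
2. *At most $nL^{-15}$ negative patterns $\nu$ trigger a step $\tau$ with $x^\nu\cdot(w-w^\circ)(\tau-1)>\delta$.*

*Proof.* Let $m_1\ge m_2\ge\cdots$ be the numbers of steps triggered by the different patterns, and put $v_0=\lceil1/f\rceil$. Diffuseness gives

$$\sum_{j\le v_0}m_j\le L^6\sqrt{v_0n},\qquad m_j\le L^6\sqrt{n/j}\quad(j\ge v_0).$$

Bound the contribution of the first $v_0$ patterns to $\Lambda_i-\Lambda$ in absolute mean, and that of the others by its standard deviation. At any time $t$,

$$\mathbb E|\Lambda_i(t)-\Lambda(t)|\le2fqL^6\sqrt{v_0n}+qL^6\sqrt{fn\ln n}\le L^7k^{-1/4}.$$

Apply Markov's inequality at level $\eta$ at the skeleton times and the final time. Both functions are nondecreasing, so

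$$\Pr\Big(\max_t|\Lambda_i(t)-\Lambda(t)|>3\eta\Big)\le14L^8k^{-1/4}\eta^{-2}\le\eta .$$

Let $G_i$ be the event that this maximum is at most $3\eta$ and that no point of $D_i$ lies within $3\eta$ of $\Lambda(u)$ for any hit $u$ of synapse $i$. Then $\Pr(G_i^c)\le CL^2\eta$.

Suppose that $G_i$ holds and that synapse $i$ has no cancellation. For a hit $u$, let $d(u)$ be the first point of $D_i$ above $\Lambda(u)$. It is also the first point above $\Lambda_i(u)$ and above $\bar\Lambda(u)$. By (B9),

$$J_i(t)\ne J_i^\circ(t)\ \Longrightarrow\ |\Lambda(t)-d(u)|\le3\eta\ \text{ for some hit }u. \tag{B10}$$

At a fixed time, a synapse without cancellations thus differs from its reference with probability at most $CL^2\eta$. At most $n\le\eta N$ synapses have cancellations. Independence, (F1) and (U) give part 1.

For part 2, use (B5) with $r_i=w_i-w_i^\circ$ and $v=n$. Under (B10), $r_i(\tau-1)$ vanishes outside at most $L^2$ runs of consecutive steps. Each run has length at most $6\eta/(fq)+1\le\eta n$. Hence $|Z_i|\le CL^2Y_i$, where $Y_i$ is the largest absolute sum of $x_i^{\nu(\tau)}$ over at most $\eta n$ consecutive elements of $W$.

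There are at most $n^2$ such sums, and $f\eta n\ge1$. Bernstein's inequality therefore gives $\mathbb EY_i\le CL\sqrt{f\eta n}$. The event $G_i^c$ contributes at most $CA\Pr(G_i^c)^{1/2}$ to $\mathbb E|Z_i|$. A synapse with cancellations has $\mathbb E|Z_i|\le A$. Altogether,

$$\sum_i\mathbb E|Z_i|\le CL\sqrt\eta\,AN\le L^{-76}AN ,$$

so (B6) applies with $\varepsilon=L^{-19}$.

By (B7) and the independence of $w^\circ$ from the negative patterns, $\sum_i\mathbb EZ_i\le0$. Thus $\sum_iZ_i\le L^{-15}\delta n$ for all diffuse schedules and all $W$. Let $W$ contain one qualifying step of each pattern in part 2. Then $\sum_iZ_i\ge\delta|W|$, which proves the claim. ∎

### 7. The unit stays close to threshold

Define $b>0$ by

$$p\,e^{-b^2/2}=nL^{-21}. \tag{B11}$$

Then $1\le b\le\sqrt{2L}$. Call a state *poised* if $-b\sigma-5\delta\le fS\le\delta$.

**Lemma 4.** *Outside a negligible event, the unit is poised at the end of all but $CT/L$ cycles.*

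*Proof.* Fix a skeleton and condition also on the stacks. The reference process makes at most $6NL$ switches. Along its path we can therefore select at most $6L^5+1$ states such that every state on the path is within distance $R$ of a selected one.

For each selected state $w'$, Bernstein's inequality gives $\Pr(x^\nu\cdot w'>b\sigma)\le2e^{-b^2/2}$. Together with (B1),

$$\Pr\Big(\max_tx^\nu\cdot w^\circ(t)>b\sigma+\delta\Big)\le CL^5e^{-b^2/2}.$$

These events are independent across $\nu$. By (B11) and (F1), at most $nL^{-15}$ of them occur, except with probability $2^{-nL^{-15}}$. Since $n\ge L^{1000}$, this holds for all skeletons simultaneously outside a negligible event.

Call a step *low* if $fS<-b\sigma-2\delta$ just before it. Its pattern then has $U_\nu>b\sigma+2\delta$. It is either one of the patterns just counted or one of those in part 2 of Lemma 3. At most $2nL^{-15}$ patterns therefore trigger low steps. By Lemma 2 there are at most $n/L$ low steps.

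Let $K=(N+S)/2$ be the number of synapses that are on. Define $K_1,K_2,K_3$ by

$$f(2K_1-N)=-b\sigma-2\delta,\qquad K_2=K_1-2\delta,\qquad K_3=K_2-2\gamma N .$$

By (d), $\min(K,K_2)$ decreases only at low steps, and by at most $2\delta$ each time. Its total decrease is at most $25N$, so its total increase is at most $26N$.

In a cycle starting with $K\le K_3$, we have $K\le K_2$ throughout, by (b). By (e), the increases of $\min(K,K_2)$ in that cycle add up to at least $\gamma N/4$ minus the number of cancelled hits. The number of such cycles is therefore at most

$$\frac{4(26N+n)}{\gamma N}\le\frac{CT}L .$$

Finally, $K>K_3$ implies $fS\ge-b\sigma-5\delta$. The upper bound on $fS$ is (B3). ∎

### 8. The state is spread over the cube

Write $\Pr_\Xi$ for probability conditional on the set $\Xi$ of all patterns.

**Lemma 5.** *Outside a negligible set of $\Xi$, the following holds at the end $t$ of every cycle. If $\mathcal A$ is a set of poised states with $\Pr_\Xi(w(t)\in\mathcal A)\ge p^{-11}$, then $\pi(\mathcal A^R)\ge1-p^{-10}$.*

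*Proof.* Given patterns satisfying (a), the events that a given synapse is hit in a given cycle are independent. Their probabilities differ from $\gamma$ by at most $\gamma\eta$. Couple each of them maximally with an *ideal hit* of probability exactly $\gamma$. Outside a negligible event, at most $L^2\eta N$ synapses have a mismatch in some cycle.

For each skeleton, define $J^*$ like $J^\circ$, but using the ideal hits, placed at the ends of their cycles. For a fixed skeleton, the components of $J^*(t)$ are independent and identically distributed under $\Pr_\Xi$.

We have $J_i^*(t)=J_i^\circ(t)$ unless synapse $i$ has a mismatch or is hit in a cycle containing a skeleton time. By (b), the latter concerns at most $(13L/\eta)\,2\gamma N\le\eta N$ synapses. By Lemma 3, outside a negligible event, $J(t)$ is within distance $\Delta=L^3\eta N$ of $J^*(t)$ for some skeleton. By Markov's inequality, this exceptional event is also negligible under $\Pr_\Xi$, outside a negligible set of $\Xi$.

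Every state in $\mathcal A^\Delta$ has $|S|/N\le3L^3\eta$. Under any law with independent, identically distributed components, a state with $K$ synapses on has probability at most

$$(K/N)^K(1-K/N)^{N-K}\le2^{-N}e^{S^2/N}.$$

Summing over the skeletons and the states in $\mathcal A^\Delta$ gives

$$\Pr\nolimits_\Xi(w(t)\in\mathcal A)\le e^{-cL^2}+e^{\eta N}\pi(\mathcal A^\Delta).$$

The hypothesis thus implies $\pi(\mathcal A^\Delta)\ge e^{-2\eta N}$. Apply (F2) to $\mathcal A^\Delta$ with $r=2\sqrt\eta\,N$. Since $\Delta+r\le R$, we obtain $1-\pi(\mathcal A^R)\le e^{-2\eta N}\le p^{-10}$. ∎

### 9. Every positive pattern can evoke a response

Call the end $t$ of a cycle *good* for $\Xi$ if $\Pr_\Xi(w(t)\text{ is poised})\ge0.6$. By Lemma 4 and Markov's inequality, outside a negligible set of $\Xi$, all but $CT/L$ cycle ends are good.

**Lemma 6.** *With probability $1-O(p^{-6})$ over $\Xi$, for every good $t$ and every positive $\mu$,*

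$$\Pr\nolimits_\Xi\big(w(t)\text{ is poised and }h_\mu(t)>2\delta\big)\ge\frac N{L^{20}p\sqrt k}.$$

*Proof.* Consider the dynamics in which presentations of $\mu$ have no effect. Let $\psi$ be the law of its state at time $t$, conditioned on being poised. If that event is impossible, put $\psi=\pi$. This law depends only on the patterns other than $\xi^\mu$.

Take $\Xi$ satisfying (a) and Lemma 5, and let $t$ be good. With probability at least $1-2kq^+T\ge0.9$, pattern $\mu$ produces no hit. Conditional on this event, the unit follows the modified dynamics. The modified state is therefore poised with probability at least $1/2$, and

$$\Pr\nolimits_\Xi(w(t)\in\mathcal A)\ge\psi(\mathcal A)/3\qquad\text{for all }\mathcal A. \tag{B12}$$

If $\psi(\mathcal A)>p^{-10}$, Lemma 5 applies to the poised part of $\mathcal A$. Hence

$$\psi(\mathcal A)\le\pi(\mathcal A^R)+p^{-10}\qquad\text{for all }\mathcal A. \tag{B13}$$

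Property (B13) does not involve $\xi^\mu$. For any choice of the other patterns for which it holds, (F3) provides a coupling of $w\sim\psi$ and $w'\sim\pi$ whose distance exceeds $R$ with probability at most $p^{-10}$. Choose this coupling as a function of the other patterns.

Now average over the independent pattern $\xi^\mu$, without further conditioning. By (B1), the event $|x^\mu\cdot(w-w')|>\delta$ has probability at most $2p^{-10}$. Its conditional probability given $\xi^\mu$ therefore exceeds $p^{-2}$ with probability at most $2p^{-8}$. We exclude this for all $\mu$ and all cycle ends $t$, at a total cost of $2p^{-6}$.

A poised state with $x^\mu\cdot w>b\sigma+7\delta$ has $h_\mu>2\delta$. By (B12), the probability in the lemma is thus at least

$$\tfrac13\big[\pi(x^\mu\cdot w'>b\sigma+8\delta)-p^{-2}\big].$$

By (a), $\|x^\mu\|^2=\sigma^2+O(L\sqrt k)$, so $(b\sigma+8\delta)/\|x^\mu\|=b+O(1/L)$. By (F4) and (B11), the $\pi$-probability is at least

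$$\frac cb\,e^{-b^2/2}\ge\frac{c\,n}{L^{21.5}\,p}\ge\frac{c\,N}{L^{19.5}\,p\sqrt k}.$$

This is much larger than $p^{-2}$, and the lemma follows. ∎

### 10. The vote

Apply the preceding steps to both groups. There are at most $2p$ units, so (B2)–(B4) hold for all of them outside a negligible event. Equation (B2) gives (i). Equation (B4) and $H\le CL^3N/\sqrt k$ give (iii).

Given $\Xi$, the units of a group are independent and identically distributed. Let $M\ge L^{22}p\sqrt k/N$, and let $t$ be good for both groups. By Lemma 6, the probability that a given pattern has no poised unit with $h>2\delta$ in its own group is at most

$$\exp\Big(-\frac{MN}{L^{20}p\sqrt k}\Big)\le e^{-L^2}.$$

Take a union bound over the patterns and the cycles. At every such $t$, each pattern activates at least one unit of its own group and none of the other group. It is therefore correctly classified.

Finally, fix such a state of the network and redraw each component of a pattern with probability $\beta=L^{-4}$. In each unit, the new current has mean $(1-\beta)h+\beta fS$ and variance at most $3k\beta$. By Bernstein's inequality, it is within $\delta/4$ of its mean in all units, outside a negligible event. In the wrong group the mean is at most $\delta/2+\beta\delta$, so no unit responds. In a poised unit with $h>2\delta$, the mean is at least

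$$2\delta(1-\beta)-\beta(b\sigma+5\delta)=(2-o(1))\,\delta,$$

so that unit still responds. This proves (ii). The total failure probability is $O(p^{-6})\le1/p$, which completes the proof of the theorem. ∎

---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[2] E. B. Baum, J. Complexity **4**, 193 (1988).

[3] Y. Freund and R. E. Schapire, J. Comput. Syst. Sci. **55**, 119 (1997).

[4] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, and R. Zecchina, Phys. Rev. Lett. **115**, 128101 (2015).

[5] W. Senn and S. Fusi, Phys. Rev. E **71**, 061907 (2005).

[6] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[7] Y. Amit and M. Mascaro, Neural Comput. **13**, 1415 (2001).

[8] J. M. Brader, W. Senn, and S. Fusi, Neural Comput. **19**, 2881 (2007).

[9] C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina, Proc. Natl. Acad. Sci. USA **104**, 11079 (2007).

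[10] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998); S. Li, T. Schramm, and K. Zhou, arXiv:2408.00796; J. Zhang and S. Li, arXiv:2611.04294.

[11] A. Daniely, arXiv:2003.12895.

[12] N. Littlestone and M. K. Warmuth, *Relating data compression and learnability*, technical report (1986); S. Floyd and M. K. Warmuth, Mach. Learn. **21**, 269 (1995).

[13] S. Forrest, A. S. Perelson, L. Allen, and R. Cherukuri, in *Proc. IEEE Symposium on Research in Security and Privacy* (1994), p. 202.

[14] S. A. Weaver, K. J. Ray, V. W. Marek, A. J. Mayer, and A. K. Walker, J. Satisf. Boolean Model. Comput. **8**, 129 (2014).

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[16] V. Strassen, Ann. Math. Stat. **36**, 423 (1965).

[17] W. Feller, Trans. Am. Math. Soc. **54**, 361 (1943).

[18] R. A. Moser and G. Tardos, J. ACM **57**, 11 (2010).
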